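# EXACT SENSITIVITY FOR COMPOSED CONTINGENT DERIVATIVES UNDER BENSON PROPER EFFICIENCY: CONVEX PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Benson proper perturbation map $G$ of a $C$-convex map $F:X\to2^Y$ with closed epigraph between Banach spaces, at an interior point of its domain. Suppose that $C+M=Y$ for a finite-dimensional subspace $M$, as happens for every cone with nonempty interior. At a normally Benson proper minimal point, and in directions tangent to the graph of $G$, we prove that the composed contingent derivative of $G$ of any order equals the set of proper minimal points of the corresponding derivative of $F$. No compactness or domination assumption is needed. For separable $Y$, and at points whose nonzero normals are strictly negative on $C\setminus\{0\}$, we determine the cones for which this equality always holds. They are exactly those that satisfy $C+M=Y$ and have a weakly compact base, and each condition governs one of the two inclusions.

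**Key words:** *composed contingent derivatives, sensitivity analysis, proper perturbation map, Benson proper efficiency, weakly compact base*

**Mathematics Subject Classification:** *49J53, 90C29, 90C31, 46B40*

## 1 Introduction

A basic question of sensitivity analysis in vector optimization is whether differentiation commutes with taking minimal points. For finite-dimensional convex problems, Tanino [19] showed that it does at normally minimal points. Shi [18] and Kuk, Tanino and Tanaka [15] continued this study.

Liang, Wan and He [16] considered the second-order composed contingent derivative $D''$ of [14, 22] and the Benson proper perturbation map $G(x)=\mathrm{PrMin}\,F(x)$. Their main result [16, Theorem 3.13] is the inclusion
$$D''G(x)\subset \mathrm{PrMin}\,D''F(x) \tag{1.1}$$
for a $C$-convex map $F$ at a normally Benson proper minimal point. Under minicompleteness and domination assumptions, [16, Theorem 3.10] gives
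$$\mathrm{PrMin}\,D''F(x)\subset D''G(x). \tag{1.2}$$
Both results are stated in Banach spaces. However, the cone is required to have a compact base and nonempty interior, so the objective space is in fact finite-dimensional.

Composed derivatives of perturbation maps were studied further by Anh [2], Peng and Wan [17] and Tung [20]. In Banach spaces, Tung and Pham [21] used weak contingent derivatives. An and Tung [1] computed coderivatives of the profiles of perturbation maps in convex problems. Bao and Cao [4] recently obtained second-order Dini formulas in finite dimensions under uniform Henig efficiency. These works give sufficient conditions, often for nonconvex problems. To our knowledge, the cones for which (1.1) or (1.2) holds in convex problems have not been determined.

For convex problems we prove the following, for composed derivatives of every order.

- Inclusion (1.1) holds in all Banach spaces if $F+C$ is lower semicontinuous and $C+M=Y$ for a finite-dimensional subspace $M$. If $F+C$ also has closed values and the directions are admissible, it is an equality (Theorem 3.11). When $F(\hat x)+C$ has interior points, only the normals orthogonal to the directions need to be checked (Theorem 3.8).
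- Inclusion (1.2) holds if $C$ has a weakly compact base, $F+C$ has closed values, and the derivative of $F+C$ at $x$ has a minimal point (Theorem 3.5).
- In separable spaces both conditions on $C$ are necessary, and together they force reflexivity (Theorem 3.16).

The proof in [16] takes limits of unit normals, and such limits may vanish in infinite dimensions. We instead separate once, in the last tangent cone. For the reverse inclusion we follow Bednarczuk's strictly minimal points [5] through the successive tangent cones. This step uses ideas from the density theory of proper efficiency [8, 10, 11].

Section 2 contains the definitions and the classical results that we use. Section 3 proves the two inclusions, the exact formula and the converse statements. Section 4 lists the questions left open.

## 2 Preliminaries

Let $X,Y$ be real Banach spaces and let $C\neq\{0\}$ be a closed convex pointed cone in $Y$. We do not assume $\mathrm{int}\,C\ne\emptyset$. The space $Z=X\times Y$ carries the sum norm and the cone $\tilde C=\{0\}\times C$. Closed unit balls are denoted by $\mathbb B$ and distances by $d$. For $K\subset Z$ put $K(x)=\{y:(x,y)\in K\}$. Let
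$$C^*=\{\phi\in Y^*:\phi\le0\text{ on }C\},\qquad C^s=\{\phi\in Y^*:\phi<0\text{ on }C\setminus\{0\}\}.$$
Recall that $\phi\in\mathrm{int}\,C^*$ if and only if $\phi(c)\le-\alpha\|c\|$ on $C$ for some $\alpha>0$. Thus $\mathrm{int}\,C^*\subset C^s$. We call $\psi$ *strictly positive* if $-\psi\in C^s$.

For $F:X\to2^Y$ put $F_+(x)=F(x)+C$ and $\mathrm{epi}F=\mathrm{gph}F_+$. The map $F$ is *$C$-convex* if $\mathrm{epi}F$ is convex.

**Definition 2.1.** A *base* of $C$ is a convex set $B\subset C\setminus\{0\}$ such that each $c\in C\setminus\{0\}$ is uniquely of the form $\lambda b$ with $\lambda>0$, $b\in B$. The cone $C$ is *compactly epi-Lipschitzian* (CEL) if $C+M=Y$ for some finite-dimensional subspace $M$.

For closed convex cones this agrees with the usual meaning of CEL [7], but only the definition above is used. Cones with nonempty interior are CEL, and so are all cones in finite dimensions.

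A weakly compact base is bounded and strictly separated from $0$, and every functional attains its maximum on it. Hence, if $C$ has such a base, its bounded closed convex subsets are weakly compact and
$$C^s=\mathrm{int}\,C^*\neq\emptyset. \tag{2.1}$$

**Definition 2.2** ([5, 6])**.** A point $a\in A\subset Y$ is

- *minimal* if $A\cap(a-C)=\{a\}$;
- *Benson proper minimal* if $\mathrm{cl\,cone}(A+C-a)\cap(-C)=\{0\}$;
- *strictly minimal* if for each $\varepsilon>0$ there is $\delta>0$ such that $q\in A$ and $d(q-a,-C)\le\delta$ imply $\|q-a\|\le\varepsilon$.

These points form the sets $\mathrm{Min}\,A$, $\mathrm{PrMin}\,A$ and $\mathrm{Str}\,A$. For subsets of $Z$ the definitions refer to $\tilde C$.

We have $\mathrm{PrMin}\,A\subset\mathrm{Min}\,A$, and neither set changes when $A$ is replaced by $A+C$ (see [16, Lemma 3.9]). The definition gives at once:

**(S)** If some $\phi\in C^s$ attains its maximum over $A$ at $a$, then $a\in\mathrm{PrMin}\,A$.

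**Definition 2.3** ([3])**.** The *contingent cone* of $S$ at $p$ is
$$T(S,p)=\{h:\liminf_{t\downarrow0}d(h,(S-p)/t)=0\}.$$
The *adjacent cone* $T^\flat(S,p)$ is defined with $\lim$ in place of $\liminf$.

Both cones are closed, increase with $S$, and are empty if $p\notin\mathrm{cl}\,S$. If $S$ is convex and $p\in S$, both equal $\mathrm{cl\,cone}(S-p)$.

**Definition 2.4.** Fix $\hat z=(\hat x,\hat y)\in\mathrm{gph}F$, an integer $k\ge1$ and directions $w_1,\dots,w_{k-1}\in Z$. For $S\subset Z$ put
$$T_1S=T(S,\hat z),\qquad T_{j+1}S=T(T_jS,w_j).$$
Define $T_j^\flat S$ in the same way from $T^\flat$. The *composed contingent derivative of order $k$* is the map $D^{[k]}F$ with graph $T_k\,\mathrm{gph}F$.

Thus $D^{[1]}F=DF(\hat x,\hat y)$. For $w_1=(\hat u,\hat v)$, the map $D^{[2]}F$ is the derivative $D''F(\hat x,\hat y,\hat u,\hat v)$ of [14, 16, 22].

We call $F_+$ *lower semicontinuous* (l.s.c.) at $\hat x$ if $d(y,F_+(x))\to0$ as $x\to\hat x$, for each $y\in F_+(\hat x)$. This implies $\hat x\in\mathrm{int\,dom}F$.

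**Lemma 2.5.** *Let $F$ be $C$-convex and $\hat x\in\mathrm{int\,dom}F$. If $\mathrm{epi}F$ is closed or $\dim X<\infty$, then $F_+$ is l.s.c. at $\hat x$.*

*Proof.* The first case is the Robinson–Ursescu theorem [3]. In the second, choose a basis $(e_i)$ with $\hat x\pm e_i\in\mathrm{dom}F$, and points $y_i^\pm\in F(\hat x\pm e_i)$. For $y\in F_+(\hat x)$ and $\sum|s_i|\le1$, convexity gives $y+\sum|s_i|(y_i^{\mathrm{sgn}\,s_i}-y)\in F_+(\hat x+\sum s_ie_i)$. □

**Definition 2.6.** For a convex set $A$ and $a\in A$, let $N_A(a)$ be the cone of continuous linear functionals that attain their maximum over $A$ at $a$. Let $F$ be $C$-convex. A point $\hat y\in\mathrm{PrMin}\,F(\hat x)$ is *normally Benson proper minimal* [16] if
$$N_{F_+(\hat x)}(\hat y)\subset\mathrm{int}\,C^*\cup\{0\}.$$
We call it *strictly normal* if the weaker condition $N_{F_+(\hat x)}(\hat y)\subset C^s\cup\{0\}$ holds.

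By (2.1), the two notions coincide when $C$ has a weakly compact base, and in particular in finite dimensions.

**Lemma 2.7** (Ekeland [12])**.** *Let $f$ be continuous and bounded below on a closed subset $A$ of a Banach space. For $a\in A$ and $\gamma>0$ there is $b\in A$ with $f(b)\le f(a)$ and $f(q)+\gamma\|q-b\|\ge f(b)$ for all $q\in A$.*

**Lemma 2.8** (James [13])**.** *A nonempty closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.*

## 3 Composed Contingent Derivatives of the Perturbation Map

The proper perturbation map of $F$ is $G(x)=\mathrm{PrMin}\,F(x)$. Fix $\hat z$, $k$ and $w_1,\dots,w_{k-1}$ as in Definition 2.4, and write
$$E=\mathrm{epi}F,\qquad K_j=T_jE,\qquad \Gamma_j=T_j\,\mathrm{gph}G,\qquad\Gamma_j^\flat=T^\flat_j\,\mathrm{gph}G.$$
Then
$$\Gamma_k^\flat\subset\Gamma_k\subset\mathrm{gph}D^{[k]}F\subset K_k. \tag{3.1}$$
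If $F$ is $C$-convex and $K_k\ne\emptyset$, then the $K_j$ are closed convex cones, $w_j\in K_j$, and
$$\tilde C\subset E-\hat z\subset K_1\subset\dots\subset K_k,\qquad \pm w_j\in K_{j+1}. \tag{3.2}$$

**Definition 3.1.** The directions are *admissible* if $\hat y\in G(\hat x)$ and $w_j\in\Gamma_j$ for all $j<k$. The map $F$ satisfies *condition* (D) if at least one of the following holds:

- $F_+(x)$ is closed for all $x$ near $\hat x$;
- $F(x)\subset G(x)+C$ for all $x$ near $\hat x$.

The second alternative is the $C$-minicompleteness of [16]. For $k=2$ and $\hat y\in G(\hat x)$, admissibility means $\hat v\in DG(\hat x,\hat y)(\hat u)$. In other directions the graph of $D''G$ is empty.

The first lemma is a local, quantitative variant of the density results for super efficient points in [8].

**Lemma 3.2.** *Let $P$ be a closed convex cone in a Banach space, with $\mathrm{int}\,P^*\neq\emptyset$. Let $A=A+P$ be closed and convex, $a\in A$ and $\varepsilon,\delta>0$. Suppose that*
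$$q\in A,\quad d(q-a,-P)\le\delta\quad\Longrightarrow\quad\|q-a\|\le\varepsilon.$$
*Then some $b\in A$ with $\|b-a\|\le\varepsilon$ is both strictly minimal and Benson proper minimal with respect to $P$.*

*Proof.* Choose $\psi$ with $\|\psi\|\le1$ and $\alpha>0$ such that $\psi(c)\ge\alpha\|c\|$ on $P$. Writing an arbitrary vector $p$ as $-c+(p+c)$ with $c\in P$, we obtain
$$\psi(p)\le-\alpha\|p\|+(1+\alpha)\,d(p,-P). \tag{3.3}$$
Put $\eta=\delta/(2\varepsilon)$, $\gamma=\eta\alpha/2$ and $s(p)=d(p,-P)+\eta\psi(p)$. The function $s$ is continuous and sublinear.

Apply Lemma 2.7 to $s(\cdot-a)$ on $A\cap(a+2\varepsilon\mathbb B)$. We obtain a point $b$ with $s(b-a)\le0$ that minimizes the convex function $s(\cdot-a)+\gamma\|\cdot-b\|$ on this set. Since $d(b-a,-P)\le2\varepsilon\eta=\delta$, we have $\|b-a\|\le\varepsilon$. So $b$ is a local minimizer on $A$, and hence a global one.

By sublinearity, $s(p)\ge-\gamma\|p\|$ for $p\in A-b$. Together with (3.3), this gives
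$$\gamma\|p\|\le(1+\eta+\eta\alpha)\,d(p,-P)\qquad\text{for all }p\in A-b.$$
Hence $b$ is strictly minimal. The inequality extends to $\mathrm{cl\,cone}(A-b)$, so this cone meets $-P$ only at $0$. □

**Lemma 3.3.** *If $F$ is $C$-convex and satisfies* (D)*, and $\mathrm{int}\,C^*\ne\emptyset$, then $\mathrm{Str}\,K_k\subset\Gamma_k^\flat$.*

*Proof.* We may assume $K_k\neq\emptyset$. Consider a convex set $S=S+\tilde C$, a point $p\in S$ and $h\in\mathrm{Str}\,T(S,p)$. Put $S_t=(S-p)/t\subset T(S,p)$, and choose $h_t=(u_t,v_t)\in S_t$ with $h_t\to h$ as $t\downarrow0$.

Given $\varepsilon>0$, choose $\delta\in(0,\varepsilon]$ such that $q\in T(S,p)$ and $d(q-h,-\tilde C)\le2\delta$ imply $\|q-h\|\le\varepsilon$. For all small $t$ we have $\|h_t-h\|\le\delta$, and therefore
$$q\in S_t,\quad d(q-h_t,-\tilde C)\le\delta\quad\Longrightarrow\quad\|q-h_t\|\le2\varepsilon. \tag{3.4}$$

First take $S=E$ and $p=\hat z$. The fibre $A_t=S_t(u_t)$ satisfies
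$$\mathrm{PrMin}\,A_t=(G(\hat x+tu_t)-\hat y)/t.$$
Under the first alternative of (D), Lemma 3.2 and (3.4) give $g_t\in\mathrm{PrMin}\,A_t$ with $\|g_t-v_t\|\le2\varepsilon$. Under the second, there is $g_t\in\mathrm{PrMin}\,A_t\cap(v_t-C)$, and (3.4) gives the same bound. Thus $d(h,(\mathrm{gph}G-\hat z)/t)\le3\varepsilon$ for all small $t$. This proves $\mathrm{Str}\,K_1\subset\Gamma_1^\flat$.

Next take $S=K_j$ and $p=w_j$. Lemma 3.2, applied in $Z$ with $P=\tilde C$, gives a point of $\mathrm{Str}\,S_t=(\mathrm{Str}\,K_j-w_j)/t$ within $3\varepsilon$ of $h$, for all small $t$. Hence
$$\mathrm{Str}\,K_{j+1}\subset T^\flat(\mathrm{Str}\,K_j,w_j).$$
Induction on $j$ completes the proof. □

Parts (a) and (b) of the next lemma are product-space versions of known facts about strict minimality; see [10] and [11, Theorem 3.2].

**Lemma 3.4.** *Let $K=K+\tilde C$ be closed and convex, and let $h=(x,y)\in K$.*

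(a) *If $(\xi,\phi)\in N_K(h)$ and $\phi\in\mathrm{int}\,C^*$, then $h\in\mathrm{Str}\,K$.*

(b) *If $C$ has a weakly compact base $B$ and $y\in\mathrm{Min}\,K(x)$, then $h\in\mathrm{Str}\,K$.*

(c) *Under the assumptions of* (b)*, $K(x)=\mathrm{Min}\,K(x)+C$.*

*Proof.* (a) Let $\phi\le-\alpha\|\cdot\|$ on $C$. If $h-(0,c)+r\in K$ with $c\in C$, then $\alpha\|c\|\le\|(\xi,\phi)\|\,\|r\|$. This gives strict minimality.

(b) Otherwise there are points $h-(0,\lambda_nb_n)+r_n\in K$ with $b_n\in B$, $r_n\to0$ and $\lambda_n\ge\lambda>0$. By convexity, $h-(0,\lambda b_n)+(\lambda/\lambda_n)r_n\in K$. Let $b\in B$ be a weak cluster point of $(b_n)$. Since $K$ is weakly closed, $y-\lambda b\in K(x)$. This contradicts minimality.

(c) Let $y'\in K(x)$. If the section $K(x)\cap(y'-C)$ were unbounded, it would contain points $y'-\lambda_nb_n$ with $b_n\in B$ and $\lambda_n\to\infty$. Then $y+(y'-y)/\lambda_n-b_n\in K(x)$ for large $n$. Hence $y-b\in K(x)$ for some $b\in B$, which is impossible.

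So the section is bounded, and thus weakly compact. A functional in $C^s$ attains its maximum over the section at a minimal point of $K(x)$. □

**Theorem 3.5.** *Let $C$ have a weakly compact base, and let $F$ be $C$-convex and satisfy* (D)*. If $D^{[k]}F_+(x)$ has a minimal point, then*
$$\mathrm{PrMin}\,D^{[k]}F(x)\subset\mathrm{Min}\,D^{[k]}F(x)=\mathrm{Min}\,D^{[k]}F_+(x)\subset D^{[k]}G(x).$$

*Proof.* The last inclusion follows from (2.1) and Lemmas 3.3 and 3.4(b). By Lemma 3.4(c) and (3.1),
$$K_k(x)=\mathrm{Min}\,K_k(x)+C\subset D^{[k]}G(x)+C\subset D^{[k]}F(x)+C\subset K_k(x).$$
Thus $D^{[k]}F_+(x)=D^{[k]}F(x)+C$, and the two derivatives have the same minimal points. □

Convexity is not assumed in [16, Theorem 3.10]. It cannot be dropped once the base is only weakly compact.

**Example 3.6.** Let $X=\mathbb R$, $Y=\mathbb R\times\ell^2$ and $C=\{(r,y):r\ge\|y\|\}$. Let $(e_n)$ be the unit vectors of $\ell^2$. Put $F(x)=C-x(1,e_n)$ for $\frac1{n+1}<x\le\frac1n$, and $F(x)=C$ for $x\notin(0,1]$. Both alternatives of (D) hold.

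Take $\hat z=0$ and all $w_j=0$, so that $D^{[k]}=D^{[1]}$. Since $(e_n)$ has no convergent subsequence, $D^{[k]}G(1)=\emptyset$. On the other hand, $0\in D^{[k]}F(1)$, and each $(r,y)\in D^{[k]}F(1)$ satisfies $r+1\ge(1+\|y\|^2)^{1/2}$. By (S), $0\in\mathrm{PrMin}\,D^{[k]}F(1)$.

We turn to inclusion (1.1). Define the set of directional multipliers
$$\Lambda=\{\phi\in Y^*:\ \exists\,\xi\in X^*,\ (\xi,\phi)\in N_E(\hat z)\setminus\{0\},\ (\xi,\phi)(w_j)=0\text{ for all }j<k\}.$$
If $\hat x\in\mathrm{int\,dom}F$, then $(\xi,0)\in N_E(\hat z)$ forces $\xi=0$. Hence
$$\Lambda\subset N_{F_+(\hat x)}(\hat y)\setminus\{0\}. \tag{3.5}$$

**Lemma 3.7.** *Let $F$ be $C$-convex, $F_+$ l.s.c. at $\hat x$, $\mathrm{int}\,F_+(\hat x)\ne\emptyset$ and $\Gamma_k\neq\emptyset$. Then $\Gamma_k\subset\mathrm{bd}\,K_k$. Moreover, for each $h\in\mathrm{bd}\,K_k$ there is $(\xi,\phi)\in N_{K_k}(h)$ with $\phi\in\Lambda$.*

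*Proof.* Let $y_0+3r\mathbb B\subset F_+(\hat x)$ with $r>0$. For $x$ near $\hat x$ there is $y'\in F_+(2x-\hat x)$ with $\|y'-y_0\|\le r$. If $\|y-y_0\|\le r$, then $(x,y)$ is the midpoint of the points $(2x-\hat x,y')$ and $(\hat x,2y-y')$ of $E$. So $E$ has interior points, and by (3.2) so does each $K_j$.

Let $S$ be convex with interior points, and let $p\in S$. The open convex sets $(\mathrm{int}\,S-p)/t$ increase as $t\downarrow0$. Their union is open, convex and dense in $T(S,p)$, so it equals $\mathrm{int}\,T(S,p)$. Each point of $\mathrm{int}\,T(S,p)$ therefore has a fixed neighborhood contained in $(\mathrm{int}\,S-p)/t$ for all small $t$. Consequently,
$$R\cap\mathrm{int}\,S=\emptyset\quad\Longrightarrow\quad T(R,p)\cap\mathrm{int}\,T(S,p)=\emptyset. \tag{3.6}$$
Since $C\ne\{0\}$, we have $\mathrm{gph}G\cap\mathrm{int}\,E=\emptyset$. Applying (3.6) $k$ times gives $\Gamma_k\subset\mathrm{bd}\,K_k$.

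For $h\in\mathrm{bd}\,K_k$, the separation theorem gives a nonzero $(\xi,\phi)\in N_{K_k}(h)$. This functional is nonpositive on the cone $K_k$. By (3.2), it belongs to $N_E(\hat z)$ and vanishes at each $w_j$. □

**Theorem 3.8.** *Let $F$ be $C$-convex, $F_+$ l.s.c. at $\hat x$, and $\mathrm{int}\,F_+(\hat x)\ne\emptyset$.*

(a) *If $\Lambda\subset C^s$, then*
$$D^{[k]}G(x)\subset\mathrm{PrMin}\,D^{[k]}F(x)\quad\text{for all }x\in X. \tag{3.7}$$

(b) *If $\Lambda\subset\mathrm{int}\,C^*$, condition* (D) *holds and the directions are admissible, then $\Gamma_k^\flat=\Gamma_k=\mathrm{bd}\,K_k$ and*
$$D^{[k]}G(x)=\mathrm{PrMin}\,D^{[k]}F(x)=\mathrm{Min}\,D^{[k]}F(x)\neq\emptyset\quad\text{for all }x\in X. \tag{3.8}$$

*Proof.* (a) Let $y\in D^{[k]}G(x)$. By Lemma 3.7, some $\phi\in\Lambda$ attains its maximum over $K_k(x)$ at $y$. Since $y\in D^{[k]}F(x)\subset K_k(x)$, the conclusion follows from (S).

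(b) Admissibility gives $0\in\Gamma_k$. By Lemma 3.7 there is a functional $(\xi_0,\phi_0)$, nonpositive on $K_k$, with $\phi_0\in\mathrm{int}\,C^*$. In particular Lemma 3.3 applies. Lemmas 3.7, 3.4(a) and 3.3 give
$$\Gamma_k\subset\mathrm{bd}\,K_k\subset\mathrm{Str}\,K_k\subset\Gamma_k^\flat\subset\Gamma_k.$$

Fix $x\in X$ and $c\in C\setminus\{0\}$. The set $K_k(x)$ is nonempty, by (3.2) and because $\hat x\in\mathrm{int\,dom}F$. For $y\in K_k(x)$, the set $\{s\ge0:y-sc\in K_k(x)\}$ is closed. It is bounded because $\phi_0(c)<0$. At its maximum $\bar s$ we have $(x,y-\bar sc)\in\mathrm{bd}\,K_k$, so
$$y-\bar sc\in D^{[k]}G(x)\subset D^{[k]}F(x).$$
Thus $D^{[k]}G(x)\ne\emptyset$. If $y\in\mathrm{Min}\,D^{[k]}F(x)$, then $\bar s=0$ and $y\in D^{[k]}G(x)$. Together with (a), this proves (3.8). □

The equality $\Gamma_k^\flat=\Gamma_k$ means that $G$ is composed proto-differentiable of order $k$ (compare [20]). The condition on $\Lambda$ is weaker than normality even in finite dimensions.

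**Example 3.9.** Let $X=\mathbb R$, $C=\mathbb R^2_+$, $F(x)=\{y\in\mathbb R^2_+:y_1+y_2\ge x\}$ and $\hat z=0$. Then $N_{F(0)}(0)=-\mathbb R^2_+$, so [16, Theorem 3.13] does not apply. For the admissible direction $w_1=(2,(1,1))$, the set $\Lambda$ consists of the positive multiples of $(-1,-1)$. Theorem 3.8 gives $D''G(x)=\{y:y_1+y_2=x\}$.

For CEL cones, normality implies the interiority assumption. For closed sets this is essentially contained in [7]. We give a proof that does not need closedness.

**Lemma 3.10.** *Let $C$ be CEL. Then $\mathbb B\subset C+Q$ for some polytope $Q$. If $A=A+C$ is convex, $a\in A$ and $N_A(a)$ contains no line, then $\mathrm{int}\,A\ne\emptyset$.*

*Proof.* Let $Q_0$ be a polytope that is a neighborhood of $0$ in $M$. The closed sets $C+nQ_0$ cover $Y$, so one of them contains a ball. After a translation and a dilation, $\mathbb B\subset C+Q$ with $Q=\mathrm{conv}\{q_1,\dots,q_m\}$.

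A functional that vanishes on $A-A$ lies in $N_A(a)\cap(-N_A(a))=\{0\}$. So the subspace $\bigcup_{\mu>0}\mu(A-A)$ is dense. Choose $\mu>0$ and $a_i,b_i\in A$ such that $q_i'=\mu(a_i-b_i)$ satisfies $\|q_i'-q_i\|\le\frac12$ for all $i$. With $Q'=\mathrm{conv}\{q_1',\dots,q_m'\}$ we get
$$\mathbb B\subset C+Q'+\tfrac12\mathbb B.$$
Since $C+Q'$ is closed and convex, comparing support functions gives $\frac12\mathbb B\subset C+Q'$.

Put $b=\frac1m\sum b_i$. Then $b+\frac{1}{m\mu}q_i'=\frac1m(a_i+\sum_{j\ne i}b_j)\in A$. Hence $A$ contains $b+\frac1{m\mu}(Q'+C)$, which contains a ball. □

We can now state the main result.

**Theorem 3.11.** *Let $C$ be CEL, for instance $\mathrm{int}\,C\neq\emptyset$. Let $F$ be $C$-convex with $F_+$ l.s.c. at $\hat x$, and let $k\ge1$.*

(a) *If $\hat y$ is strictly normal, then* (3.7) *holds for all directions.*

(b) *If $\hat y$ is normally Benson proper minimal and* (D) *holds, then* (3.8) *holds for all admissible directions.*

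*Lower semicontinuity and* (D) *are automatic if $\mathrm{epi}F$ is closed and $\hat x\in\mathrm{int\,dom}F$.*

*Proof.* In both cases $N_{F_+(\hat x)}(\hat y)$ lies in $C^s\cup\{0\}$, which contains no line. Lemma 3.10 gives $\mathrm{int}\,F_+(\hat x)\ne\emptyset$. Now apply (3.5) and Theorem 3.8. The last assertion follows from Lemma 2.5 and Definition 3.1. □

**Remark 3.12.** The proof of [16, Theorem 3.13] uses the lower semicontinuity of $F_+$. With that understood, the theorem is a special case of part (a) for $k=2$, and its compact base and weak\* compactness assumptions are not needed.

Lower semicontinuity follows from $\hat x\in\mathrm{int\,dom}F$ when $\dim X<\infty$, but it cannot be omitted in general. If $C=\mathbb R_+$ and $F(x)=\{\ell(x)\}$ for a discontinuous linear functional $\ell$, then $D^{[k]}G(x)=D^{[k]}F(x)=\mathbb R$ has no minimal point.

In the next example the formula holds although most boundary points near $\hat y$ are not minimal.

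**Example 3.13.** Let $X=\mathbb R$, $Y=\mathbb R\times\ell^1$, $C=\{(r,y):r\ge\|y\|_1\}$ and
$$F(x)=\Big\{(r,y):r\ge|x|+\sum_n\max\{y_n-2^{-n},0\}\Big\}.$$
The sum is convex and $1$-Lipschitz in $y$, so $F=F_+$ has a closed convex graph. Since $(0,\pm2^{-n}e_n)\in F(0)$, the cone $N_{F(0)}(0)$ is generated by $(r,y)\mapsto-r$. This functional lies in $\mathrm{int}\,C^*$.

For $\hat z=0$ and $w_1=(1,(1,0))$ we have $K_1=\{r\ge|x|\}$ and $K_2=\{r\ge x\}$. Theorem 3.11 gives $D''G(x)=\{x\}\times\ell^1$.

A point of $F(x)$ with $y_n>2^{-n}$ stays in $F(x)$ after a small step along $-(1,e_n)\in-C$. So $G(x)=\{|x|\}\times\{y:y_n\le2^{-n}\text{ for all }n\}$, which is nowhere dense in $\mathrm{bd}\,F(x)$.

It remains to show that the conditions on $C$ are necessary. If $Y$ is separable, then $C^s\ne\emptyset$. Indeed, $C^s$ contains $\sum2^{-n}\phi_n$ for any weak\* dense sequence $(\phi_n)$ in $C^*\cap\mathbb B$. For strictly positive $\psi$ put $H_\psi=\{y:\psi(y)\ge0\}$. By (S),
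$$\mathrm{PrMin}\,H_\psi=\mathrm{Min}\,H_\psi=\ker\psi.$$
We also use the fact that the closed convex hull of a null sequence is compact.

**Lemma 3.14.** *Let $Y$ be separable and suppose that $C$ is not CEL. For each strictly positive $\psi$ there is a compact convex set $D\ni0$ such that $A=D+C$ satisfies*
$$T(\mathrm{PrMin}\,A,0)=T(A,0)=H_\psi.$$

*Proof.* For every polytope $Q$, the closed convex set $Q+C$ has empty interior. Otherwise an interior point $y$ would give $C+\mathrm{span}(Q\cup\{y\})=Y$.

Let $(q_n)$ be dense in $\{\psi>0\}$, and choose $\rho_n\in(0,1/n)$ with $q_n+\rho_n\mathbb B\subset H_\psi$. We construct numbers $t_n$, points $y_n$ and strictly positive functionals $\chi_n$ with $\chi_n(y_n)<0$.

Suppose they are defined for all indices $i<n$. Choose $t_n\in(0,1/n)$ so small that the ball $U_n=t_n(q_n+\rho_n\mathbb B)$ satisfies
$$U_n\subset\tfrac1n\mathbb B,\qquad \chi_i>\chi_i(y_i)\ \text{ on }U_n\quad(i<n). \tag{3.9}$$
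Pick $y_n\in U_n$ outside $A_n=\mathrm{conv}\{0,y_1,\dots,y_{n-1}\}+C$. There is $\chi\in Y^*$ with $\chi(y_n)<\inf\chi(A_n)$, and necessarily $\chi\ge0$ on $C$. For small $s>0$, the functional $\chi_n=\chi+s\psi$ is strictly positive and
$$\chi_n(y_n)<\min\{0,\chi_n(y_1),\dots,\chi_n(y_{n-1})\}. \tag{3.10}$$
This completes the induction.

Let $D=\mathrm{cl\,conv}\{0,y_1,y_2,\dots\}$. Then $D$ is compact and $A\subset H_\psi$. By (3.9) and (3.10), $y_n$ minimizes $\chi_n$ over $A$. So $y_n\in\mathrm{PrMin}\,A$ by (S).

Every point of $H_\psi$ is the limit of a subsequence of $(q_n)$, and hence of $(y_n/t_n)$. Therefore $H_\psi\subset T(\mathrm{PrMin}\,A,0)\subset T(A,0)\subset H_\psi$. □

The first step of the next proof uses the link between unbounded bases and weak compactness studied in [9].

**Lemma 3.15.** *Let $Y$ be separable and suppose that $C$ has no weakly compact base. Then there are a strictly positive $\psi$ and a compact convex set $D\ni0$ such that $A=D+C$ satisfies*
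$$\mathrm{PrMin}\,A=D,\qquad T(A,0)=H_\psi,\qquad T(D,0)\subsetneq\ker\psi.$$

*Proof.* For strictly positive $\psi$, the set $B_\psi=\{c\in C:\psi(c)=1\}$ is a closed base. We claim that one of these bases is unbounded. Suppose $B_{\psi_0}$ is bounded. By Lemma 2.8, some $\theta_0\in Y^*$ does not attain its infimum $m$ on $B_{\psi_0}$. Then $\psi=\theta_0-m\psi_0$ is strictly positive and has infimum $0$ on $B_{\psi_0}$. Since $B_{\psi_0}$ is bounded away from $0$, the base $B_\psi$ is unbounded.

Fix $\psi$ with $B_\psi$ unbounded, and $e\in B_\psi$. By the uniform boundedness principle there are $\theta\in Y^*$ and $b_n\in B_\psi$ with $0<\theta(b_n-e)\to\infty$. Put
$$V=\{y\in\ker\psi:\theta(y)\le0\}.$$
This closed convex cone is a proper subset of $\ker\psi$, since it does not contain $b_1-e$.

For $y\in\ker\psi$ let $s_n=\max\{\theta(y),0\}/\theta(b_n-e)$. Then $s_n\to0$ and
$$y+s_ne=\big(y-s_n(b_n-e)\big)+s_nb_n\in V+C.$$
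As $H_\psi=\ker\psi+\mathbb R_+e$, it follows that $\mathrm{cl}(V+C)=H_\psi$.

Let $(p_n)$ be dense in $V$, and let $D$ be the closed convex hull of the null sequence $p_n/(n(1+\|p_n\|))$. Then $D$ is compact, $0\in D$ and $T(D,0)=V$. Hence $T(A,0)=\mathrm{cl}(V+C)=H_\psi$. Each point of $D$ minimizes $\psi$ over $A$, and no point of $A\setminus D$ is minimal. So $\mathrm{PrMin}\,A=D$. □

By a *regular problem* we mean a $C$-convex map $F:X\to2^Y$ with closed epigraph, together with a point $\hat x\in\mathrm{int\,dom}F$, a strictly normal point $\hat y\in G(\hat x)$, and admissible directions.

**Theorem 3.16.** *Let $Y$ be separable. Fix any Banach space $X$ and any $k\ge1$.*

(a) *The inclusion $D^{[k]}G(x)\subset\mathrm{PrMin}\,D^{[k]}F(x)$ holds for all regular problems and all $x$ if and only if $C$ is CEL.*

(b) *The inclusion $\mathrm{PrMin}\,D^{[k]}F(x)\subset D^{[k]}G(x)$ holds for all regular problems and all $x$ with $\mathrm{Min}\,D^{[k]}F_+(x)\ne\emptyset$ if and only if $C$ has a weakly compact base.*

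(c) *The equality $D^{[k]}G(x)=\mathrm{PrMin}\,D^{[k]}F(x)$ holds for all regular problems and all $x$ if and only if $C$ is CEL and has a weakly compact base. In that case $Y$ is reflexive.*

*Proof.* Sufficiency follows from Theorem 3.11(a) in (a), from Theorem 3.5 in (b), and from Theorem 3.11(b) and (2.1) in (c).

For necessity, let $A$ be the closed convex set of Lemma 3.14 or of Lemma 3.15. Put $F(x)=A$ for all $x$, $\hat z=0$, and $w_j=(u_j,0)$ with arbitrary $u_j\in X$. Since $T(A,0)=H_\psi$, we have $N_A(0)=-\mathbb R_+\psi$, and $0\in\mathrm{PrMin}\,A$ by (S). A closed cone is its own contingent cone at $0$. Hence, for all $j\le k$,
$$\Gamma_j=X\times T(\mathrm{PrMin}\,A,0),\qquad K_j=X\times H_\psi.$$
So the problem is regular, $F=F_+$, and $\mathrm{PrMin}\,D^{[k]}F(x)=\ker\psi$.

If $C$ is not CEL, Lemma 3.14 gives $D^{[k]}G(x)=H_\psi\not\subset\ker\psi$. If $C$ has no weakly compact base, Lemma 3.15 gives $D^{[k]}G(x)\subsetneq\ker\psi$. This proves necessity in all three parts.

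Finally, suppose that $C$ has both properties. By Lemma 3.10, $\mathbb B\subset(C\cap\rho\mathbb B)+Q$ with $\rho=1+\max_{q\in Q}\|q\|$. This set is weakly compact, so $Y$ is reflexive. □

**Remark 3.17.** If $\mathrm{int}\,C^*\ne\emptyset$, we may take $-\psi\in\mathrm{int}\,C^*$ in Lemma 3.14. For such cones in separable spaces, CEL is therefore necessary for (1.1) even at normally Benson proper minimal points.

The counterexample from Lemma 3.15 is $C$-minicomplete, and its derivative $H_\psi=\ker\psi+C$ has the domination property. So these two hypotheses of [16, Theorem 3.10] cannot replace the weakly compact base.

**Example 3.18.** All four cases of Theorem 3.16 occur.

- Both inclusions hold for the cone $\{r\ge\|y\|\}$ in $\mathbb R\times\ell^2$.
- Only the inclusion in (a) always holds for the nonnegative continuous functions on $[0,1]$. This cone has interior points, and the space is not reflexive.
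- Only the inclusion in (b) always holds for a ray in $\ell^2$.
- Both can fail for $\ell^p_+$, $1\le p<\infty$. For any polytope $Q$ we have $-e_n\notin\ell^p_++Q$ for large $n$, so the cone is not CEL by Lemma 3.10. The functional $y\mapsto-\sum2^{-n}y_n$ shows that (2.1) fails.

## 4 Conclusions and Perspectives

For convex problems with closed epigraph and a CEL ordering cone, the inclusion of Liang, Wan and He is an equality in admissible directions, at every order and in all Banach spaces. For regular problems with a separable objective space, that inclusion characterizes CEL cones, and the reverse inclusion characterizes cones with a weakly compact base.

Two questions remain. Separability is used only for necessity in Theorem 3.16, and we do not know whether it can be removed. Our results also rely on convexity, and Example 3.6 shows that a nonconvex theory with weakly compact bases will need further assumptions.
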